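# The Diameter of Equivalence Classes of Staged Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Görgen and Smith states that statistically equivalent square-free staged trees are related by a finite composition of swaps and resizes. We determine how long this composition has to be. Any two equivalent trees with $n$ leaves are joined by fewer than $n\log_2 n$ elementary swaps and resizes, and every tree along the way represents the same model. The order $n\log n$ cannot be improved. It drops to $n$ for pairs of stratified trees, and it is exactly $n\log\log n$ for the model of independent binary variables.

*MSC:* Primary 62H22; secondary 05C12, 62R01.

*Keywords:* Chain Event Graphs, Decision Trees, Staged Trees, Statistical Equivalence.

## 1. Introduction

*Staged trees*, and the Chain Event Graphs derived from them, describe discrete statistical models by identifying transition probabilities in an event tree [11]. They include discrete Bayesian networks (BNs) and many context-specific refinements of these. One model usually has many tree representations, which are then called *statistically equivalent*.

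For BNs, Chickering [2] proved that equivalent graphs are joined by single arc reversals which never leave the equivalence class, and he found the exact number of reversals needed. Both parts of this result are useful. The first reduces the invariance of a score to its invariance under one local move. The second tells us how far a local search must travel before it has seen every ordering of events which the model allows.

For square-free staged trees, Görgen and Smith [6, Theorem 1] characterize statistical equivalence by the existence of a finite composition of two operators, the *swap* and the *resize*. Their proof collapses the parts on which two trees differ into a single floret and then expands that floret again. The intermediate tree in general represents a larger model, so the argument gives no bound on the number of steps inside the class.

Later work has addressed recognition and enumeration. The trees with a given interpolating polynomial can be listed by computer algebra [5]. Two staged trees are equivalent exactly when their minimal Horn pairs agree [3], and there is a graphical criterion for the subclass of CStrees [4]. Constructive forms of the two operators are given in [7], and [8] uses the operators to prove score equivalence. In game theory, the analogous interchange and coalescing transformations of Thompson [12] characterize behavioral equivalence [1]. To our knowledge, the number of operations needed to cross an equivalence class of staged trees has not been determined.

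Our main result, Theorem 1 in Section 3, shows that fewer than $n\log_2 n$ operations suffice for trees with $n$ leaves. It uses only the simplest swaps and resizes, each of which preserves the model. The proof has two ingredients. Trees with the same parametrization are at most $\frac12 n\log_2 n$ swaps apart. Moreover, any change of parametrization decomposes into disjoint pieces, which we call *sweeps*, and on a suitably arranged tree all of these can be carried out at linear cost. For stratified trees, and so for the usual tree representations of BNs, the entire bound becomes linear.

In Section 4 we analyze two equivalence classes in detail. The first shows that a constant multiple of $n\log n$ swaps can be necessary (Theorem 2). The second is the class of the independence model, whose diameter has order $n\log\log n$ (Theorem 3). Section 5 collects some open questions.

## 2. Staged Trees and their Stage Systems

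Throughout, $\Omega$ is a set of $n\ge2$ *atoms*, $[k]=\{1,\dots,k\}$, and $\log$ is the logarithm to base two.

An *event tree* on $\Omega$ is a rooted tree whose leaves are the atoms and whose inner vertices each have at least two children. It has at most $n-1$ inner vertices. An inner vertex together with its outgoing edges is a *floret*. We write $\Lambda(v)$ for the set of atoms at or below a vertex $v$.

**Definition 1 (Staged tree).** A *staged tree* $\mathcal T$ is an event tree with labelled edges, such that the edges of each floret have distinct labels and the label sets of any two florets are equal or disjoint. These label sets are the *stages*, and a vertex *lies in* the stage of its floret. The tree is *square-free* if no root-to-leaf path has two vertices in the same stage.

Give each label a positive parameter, so that the parameters of each stage sum to one. Multiplying along root-to-leaf paths yields a distribution on $\Omega$, and the set of all such distributions is the *model* of $\mathcal T$. Two trees on $\Omega$ are *statistically equivalent* if their models are equal. As in [6, Theorem 1], all staged trees below are square-free.

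The *event* of a label is the set of atoms whose paths carry that label.

**Lemma 1.** *Distinct labels of a staged tree have distinct events.*

*Proof.* If no path carries both labels, then their events are disjoint and nonempty. Otherwise some path carries one label $a$ and later the other label $b$. Follow this path as far as the floret containing $b$, and leave that floret by a different edge. By square-freeness, any atom reached in this way is in the event of $a$ but not in that of $b$. ∎

We may therefore identify each label with its event. A stage $f$ then becomes a partition of a set $\Lambda(f)\subseteq\Omega$, its *support*, into at least two blocks. We call the set $\Sigma(\mathcal T)$ of these partitions the *stage system* of $\mathcal T$. It records the parametrization and forgets the graph. If $v$ lies in $f$, then the child of $v$ along the label $A\in f$ has event $\Lambda(v)\cap A$.

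For nonempty $A\subseteq\Omega$ put
$$H_{\mathcal T}(A)=\mathbb 1\{A\text{ is a label of }\mathcal T\}-\#\{f\in\Sigma(\mathcal T):\Lambda(f)=A\}.$$
The next lemma is one direction of the Horn pair criterion of Duarte, Marigliano and Sturmfels [3, Corollary 16], specialized to square-free trees. We include the short argument.

**Lemma 2.** *If $\mathcal T$ and $\mathcal S$ are statistically equivalent, then $H_{\mathcal T}=H_{\mathcal S}$.*

*Proof.* Take positive weights $u(\omega)$ and write $u(A)=\sum_{\omega\in A}u(\omega)$. In terms of the parameters $\theta_A$, the log-likelihood $\sum_\omega u(\omega)\log p(\omega)$ equals $\sum_A u(A)\log\theta_A$. Its unique maximizer is $\theta_A=u(A)/u(\Lambda(f))$ for $A\in f$. The maximizing distribution is thus
$$\hat p(\omega)=\prod_{A\ni\omega}u(A)^{H_{\mathcal T}(A)}.$$
This rational function of $u$ depends only on the model. The linear forms $u(A)$ are pairwise non-proportional, so unique factorization determines the exponents. ∎

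## 3. A Quantitative Characterization of Statistical Equivalence

We first bound the distance between trees with a common stage system, and then the cost of changing the stage system.

### 3.1. Fixed Stage Systems and the Swap Operator

**Definition 2 (Elementary swap).** Suppose that $v$ lies in the stage $f$ and all its children lie in one stage $g$. The *elementary swap* at $v$ puts $v$ in $g$ and its new children in $f$. The subtree formerly reached along $A\in f$ and then $B\in g$ is now reached along $B$ and then $A$.

This is the swap of [6] for a twin which contains the whole floret of its root. Every atom keeps its labels, so the result is a square-free staged tree with the same stage system and the same model. From now on, "swap" means elementary swap.

A stage $g$ is *available* at $v$ if $\Lambda(v)\subseteq\Lambda(g)$ and no proper ancestor of $v$ lies in $g$. Equivalently, every path from $v$ to a leaf contains a vertex in $g$. In this case $\Lambda(v)$ meets every label of $g$. If instead a proper ancestor of $v$ lies in $g$, then $\Lambda(v)$ is contained in a single label. So availability depends only on the event $\Lambda(v)$ and the partition $g$.

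The following operation is the recursive transposition used to restructure decision trees [13]. For staged trees it appears in [7, Section 2.1].

**Lemma 3 (Lifting).** *Let $g$ be available at $v$. Let $Q$ be the tree with root $v$ whose leaves are the vertices in $g$ at or below $v$, and let $k$ be their number. Then at most $k-1$ swaps at or below $v$ put $v$ in $g$. Afterwards, each edge $A\in g$ from $v$ is followed by a copy of $Q$. Each leaf of this copy carries the subtree which formerly followed the edge $A$ at that leaf.*

*Proof.* If $v$ lies in $g$, there is nothing to do. Otherwise apply the lemma to every child of $v$ and then swap at $v$. This produces the stated tree and uses one swap for each inner vertex of $Q$. ∎

We say that $g$ has been *lifted* to $v$. Charging each lift to the smallest child of $v$, a standard accounting device, gives our first bound.

**Proposition 1.** *If $\Sigma(\mathcal T)=\Sigma(\mathcal S)$, then $\mathcal T$ can be transformed into $\mathcal S$ by at most $\varphi(n)=\frac12n\log n-n+1$ swaps.*

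*Proof.* Visit the inner vertices $w$ of $\mathcal S$ from the root downwards. When $w$ is visited, the current tree has a corresponding vertex $v$ with $\Lambda(v)=\Lambda(w)$. The stage $g$ of $w$ is available at $v$, and we lift it there. The children of $v$ and $w$ then have the same events, so the process ends in $\mathcal S$.

Let $n_1\le\dots\le n_k$ be the sizes of the events of the children of $w$, and let $m$ be their sum. Before the lift, every vertex in $g$ at or below $v$ contributes at least one atom to each of these events. So the lift costs at most $n_1-1$ swaps.

The expression $m\log m-\sum_i n_i\log n_i$ is increasing in each $n_i$, and hence is at least $n_1k\log k$. Since $\frac12k\log k\ge k-1$ for all integers $k\ge 2$,
$$\varphi(m)-\sum_{i=1}^k\varphi(n_i)\ \ge\ \tfrac12n_1k\log k-(k-1)\ \ge\ n_1-1 .$$
Summing over $w$ and using $\varphi(1)=0$ proves the claim. ∎

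Given a linear order on $\Sigma(\mathcal T)$, we call $\mathcal T$ *sorted* if every inner vertex lies in the first stage available at it. Working down from the root, we see that a stage system and an order admit at most one sorted tree.

We call $\mathcal T$ *layered* if its stages can be numbered so that the numbers increase along every root-to-leaf path. Stratified trees, in which all vertices of a stage have the same depth, are layered.

**Proposition 2.** *A layered tree can be sorted, for any prescribed order on its stages, by at most $n-2$ swaps.*

*Proof.* Number the stages $g_1,\dots,g_r$ increasingly along paths, and let $k_j$ be the number of vertices in $g_j$. The florets in $g_1,\dots,g_j$ form a top part of the tree. We sort these top parts for $j=1,\dots,r$ in turn, considering only the stages $g_1,\dots,g_j$ at step $j$. The subtrees hanging from a top part are carried along unchanged.

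Suppose that the top part for $j-1$ is sorted. The $k_j$ vertices in $g_j$ are among its leaves, and none of $g_1,\dots,g_{j-1}$ is available at them. Consider the uppermost vertices $v$ at which $g_j$ is the first available stage among $g_1,\dots,g_j$, in the prescribed order. Every vertex in $g_j$ is at or below one of these. Lift $g_j$ to each such $v$, using at most $k_j-1$ swaps in total.

The tree $Q$ of Lemma 3 is here the whole of the old top part below $v$. Among $g_1,\dots,g_j$, the stages available at a vertex of a copy of $Q$ are those available at the original vertex, apart from $g_j$. So the copies are sorted. The vertices which are not at or below any $v$ keep their events and stages, and $g_j$ is not first at them. Hence the top part for $j$ is sorted.

The total number of swaps is at most $\sum_j(k_j-1)\le n-2$. ∎

### 3.2. Sweeps and the Resize Operator

**Definition 3 (Elementary resize).** Let $A$ be a label of the stage $f$, and suppose that the vertices in a stage $h$ are exactly the heads of the edges labelled $A$. A *merge* contracts all these edges, replacing $f$ and $h$ by the stage $(f\setminus\{A\})\cup h$.

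The inverse operation is a *split*. It applies to any stage $f$ and any $g\subsetneq f$ with $\#g\ge2$. At each vertex in $f$, it inserts an edge labelled $\Lambda(g)=\bigcup_{B\in g}B$ and moves the edges with labels in $g$ to the head of the new edge. Merges and splits are the *elementary resizes*.

These are special cases of the resizes of [6], and they preserve square-freeness. They also preserve the model. Indeed, for a merge the substitution $\theta'_B=\theta_A\theta_B$, $B\in h$, is a bijection between the two parameter spaces which leaves all atomic probabilities unchanged.

A *chain* is a sequence of swaps and elementary resizes. In its *length*, each swap counts once and each resize counts once for every edge it contracts or inserts. The length is therefore at least the number of operations. The *distance* between two trees is the least length of a chain joining them.

To keep chains short, we need to know all the resizes in advance. We record them as follows.

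**Definition 4 (Sweep).** A *sweep* from $\mathcal T$ to $\mathcal S$ is a sequence $C_0,\dots,C_m$, $m\ge0$, of partitions of one event, called its *support*. Its *initial stage* $C_0$ belongs to $\Sigma(\mathcal T)$ and its *final stage* $C_m$ to $\Sigma(\mathcal S)$. Step $i$, from $C_{i-1}$ to $C_i$, is of one of two kinds:

- it *opens* a stage $h\in\Sigma(\mathcal T)$ with $\Lambda(h)\in C_{i-1}$, replacing this block by the labels of $h$;
- it *closes* a stage $g\in\Sigma(\mathcal S)$ with $g\subsetneq C_{i-1}$, replacing the labels of $g$ by the block $\Lambda(g)$.

Every $C_i$ has at least two blocks, and the reversed sequence is a sweep from $\mathcal S$ to $\mathcal T$.

**Example 1.** Let $\mathcal T$ and $\mathcal S$ represent the BNs $X\to Y$ and $Y\to X$ on two binary variables. Start from the partition by the value of $X$. Opening the two conditional stages of $\mathcal T$ gives the partition into four atoms. Closing the two conditional stages of $\mathcal S$ then gives the partition by the value of $Y$. So this arc reversal is a single sweep.

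**Proposition 3.** *Let $\mathcal T$ and $\mathcal S$ be statistically equivalent. There is a family of sweeps in which every stage of $\mathcal T$ occurs exactly once as an initial or opened stage, and every stage of $\mathcal S$ occurs exactly once as a final or closed stage.*

*Proof.* Call a stage *used* once it has been given such a role. First use every common stage of $\mathcal T$ and $\mathcal S$ in a sweep with $m=0$.

We construct the other sweeps while changing a tree $\mathcal U$, initially $\mathcal T$, by swaps and elementary resizes. Thus $H_{\mathcal U}=H_{\mathcal S}$ throughout, by Lemma 2. Between sweeps, $\Sigma(\mathcal U)$ will be the disjoint union of the unused stages of $\mathcal T$ and the used stages of $\mathcal S$. During a sweep it will contain one further stage, the current partition $C$.

Suppose that $\mathcal T$ has an unused stage. Choose an uppermost vertex $v$ of $\mathcal U$ which lies in such a stage, and start a sweep with that stage as $C$. All proper ancestors of $v$ lie in stages of $\mathcal S$. The steps below leave these ancestors unchanged and keep $v$ in $C$.

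If $C\in\Sigma(\mathcal S)$, we end the sweep. This final stage has not been used before, because $C$ differs from the other stages of $\mathcal U$. If $C\notin\Sigma(\mathcal S)$, there are two cases.

*Case 1: some $A\in C$ is not a label of $\mathcal S$.* Since $H_{\mathcal U}(A)=H_{\mathcal S}(A)$, the tree $\mathcal U$ has more stages with support $A$ than $\mathcal S$ has. One of them, say $h$, is not a stage of $\mathcal S$. Its support differs from that of $C$, so it is an unused stage of $\mathcal T$.

The stage $h$ is available at the head of every edge labelled $A$, because the event of each proper ancestor of that head meets the other labels of $C$. Lift $h$ to all these heads. Every path through a vertex in $h$ carries the label $A$, so by square-freeness $h$ now has no other vertices. We can therefore merge $h$ into $C$. This step opens $h$.

*Case 2: every block of $C$ is a label of $\mathcal S$.* We claim that some stage of $\mathcal S$ is a subset of $C$. If not, we can select from every stage of $\mathcal S$ a label which does not belong to $C$. For the stages of the proper ancestors of $v$, we select the labels on the path to $v$ in $\mathcal U$. These do not belong to $C$, since distinct stages of $\mathcal U$ share no label.

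Follow the selected labels from the root of $\mathcal S$ to an atom $\omega$. Every label of $\mathcal S$ containing $\omega$ is then a selected one. In $\mathcal U$, the path of $\omega$ must consequently take the selected edge at each proper ancestor of $v$. So $\omega\in\Lambda(v)\subseteq\Lambda(C)$. But then $\omega$ lies in a block of $C$, which is an unselected label of $\mathcal S$. This contradiction proves the claim.

Hence there is $g\in\Sigma(\mathcal S)$ with $g\subsetneq C$. It is unused, as the used stages of $\mathcal S$ are stages of $\mathcal U$ other than $C$. We split $g$ off from $C$. This step closes $g$.

Each step uses a new stage and maintains the description of $\Sigma(\mathcal U)$. So the construction terminates with all stages of $\mathcal T$ used, and with $\Sigma(\mathcal U)$ equal to the set of used stages of $\mathcal S$. Finally,
$$\sum_{f\in\Sigma(\mathcal U)}(\#f-1)=\sum_AH_{\mathcal U}(A)=\sum_AH_{\mathcal S}(A)=\sum_{f\in\Sigma(\mathcal S)}(\#f-1),$$
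so all stages of $\mathcal S$ are used as well. ∎

The lifts in this proof may be expensive. We now keep only the sweeps, and carry them out on a better tree.

**Proposition 4.** *Let $\mathcal T$ and $\mathcal S$ be statistically equivalent. There are trees $\mathcal T^*$ and $\mathcal S^*$ at distance at most $2n-4$ with $\Sigma(\mathcal T^*)=\Sigma(\mathcal T)$ and $\Sigma(\mathcal S^*)=\Sigma(\mathcal S)$. Each of them is sorted for some order on its stages.*

*Proof.* Fix the sweeps of Proposition 3 and number them.

*Step 1: the trees of a sweep.* A *thread* of a sweep $C_0,\dots,C_m$ is a sequence $(A_0,\dots,A_m)$ with $A_i\in C_i$ in which consecutive terms intersect. Every block of every $C_i$ lies on a thread.

When a thread is extended forwards, a choice arises exactly when its current block is the support of the stage being opened. The options are the labels of that stage. For $A\in C_i$, let $F_i(A)$ be the labelled tree of the successive choices met in going from $A_i=A$ to the end of the sweep. Likewise, let $B_i(A)$ be the tree of the choices met in going back to its start. The florets of $B_i(A)$ are closed stages. Either tree may be a single vertex.

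Let $D_i$ be the tree with root floret $C_i$ in which each edge $A$ is followed by $B_i(A)$, and each leaf of $B_i(A)$ by a copy of $F_i(A)$. For every $i$, the leaves of $D_i$ correspond bijectively to the threads. The tree $D_0$ involves only stages of $\mathcal T$, and $D_m$ only stages of $\mathcal S$.

*Step 2: modules.* Consider a tree with stage system $\Sigma(\mathcal T)$. A sweep is *ready* at a vertex $v$ if its support contains $\Lambda(v)$ and none of its initial or opened stages occurs strictly above $v$.

In that case, lifts produce a copy of $D_0$ rooted at $v$, which we call a *module*. First lift $C_0$ to $v$. Inductively, a partial thread $(A_0,\dots,A_{i-1})$ leads to a vertex with event $\Lambda(v)\cap A_0\cap\dots\cap A_{i-1}$. If step $i$ opens a stage with support $A_{i-1}$, then this stage is available there and we lift it. The leaves of the module have the events
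$$\Lambda(v)\cap A_0\cap\dots\cap A_m. \tag{3.1}$$

We need two observations.

(a) If a sweep is ready at $v$, then none of its opened stages is available at $v$. Indeed, the events (3.1) are nonempty, so $\Lambda(v)$ meets every block of every $C_i$. The support of an opened stage is just one of at least two such blocks.

(b) Once a path through a module has passed step $i$, a stage opened at that step is no longer available. Either it has occurred on the path, or its support is disjoint from $A_{i-1}$. The initial stage is likewise unavailable below the root of the module.

*Step 3: the trees $\mathcal T^*$ and $\mathcal S^*$.* Starting at the root of $\mathcal T$, build the module of the first ready sweep. Repeat this at every leaf of a module which is not a leaf of the whole tree. At each such vertex $v$, a sweep is ready exactly when its support contains $\Lambda(v)$ and it has no module above $v$. By (b), the sweep containing the stage of $v$ has these properties, so a ready sweep exists. We obtain a tree $\mathcal T^*$ made up of modules.

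Order $\Sigma(\mathcal T)$ as follows. The opened stages come first, and those of one sweep appear in the order of its steps. The initial stages follow, in the order of the sweeps. By (a) and (b), the stages available at the root of a module are the initial stages of the ready sweeps. At any other inner vertex of a module, all available opened stages belong to the sweep of that module, and the vertex lies in the earliest of them. So $\mathcal T^*$ is sorted.

The same construction, applied to $\mathcal S$ and the reversed sweeps with the same numbering, gives a sorted tree $\mathcal S^*$. Its modules are copies of the trees $D_m$. The sweep chosen at a vertex depends only on the event of that vertex and on the sweeps above it, and (3.1) is unchanged by reversal. Hence $\mathcal S^*$ arises from $\mathcal T^*$ by replacing each module $D_0$ by the corresponding $D_m$, with leaves matched through their threads.

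*Step 4: the chain.* Treat the sweeps one after another. For $i=1,\dots,m$, we turn $D_{i-1}$ into $D_i$ in all modules of the current sweep. The roots of these modules are exactly the vertices in $C_{i-1}$. This holds for $i=1$ by Proposition 3, and the operations below maintain it.

Suppose that step $i$ closes $g$. Then $B_i(\Lambda(g))$ is the floret $g$ followed by the trees $B_{i-1}(A)$, $A\in g$. Also $F_{i-1}(A)=F_i(\Lambda(g))$ for all $A\in g$. So splitting $g$ off from $C_{i-1}$ turns $D_{i-1}$ into $D_i$. This inserts one edge per module, and $D_m$ has at least one vertex in $g$.

Suppose that step $i$ opens $h$, and put $A=\Lambda(h)$. Then $F_{i-1}(A)$ is the floret $h$ followed by the trees $F_i(A')$, $A'\in h$. Also $B_i(A')=B_{i-1}(A)$ for all $A'\in h$. Since $h$ has no other role in the sweeps, it occurs only at the roots of the copies of $F_{i-1}(A)$. In every module, lift $h$ through $B_{i-1}(A)$ to the head of the edge $A$. Then merge $h$ into $C_{i-1}$. By Lemma 3, the result is $D_i$.

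If $B_{i-1}(A)$ has $k$ leaves, this costs at most $k-1$ swaps and one contracted edge per module. These $k$ leaves correspond to the partial threads $(A_0,\dots,A_{i-1})$ ending in $A$, and hence to the vertices of $D_0$ in $h$.

The total cost of all opening steps is therefore at most the number of non-root inner vertices of $\mathcal T^*$. The total cost of all closing steps is at most the corresponding number for $\mathcal S^*$. Each number is at most $n-2$. ∎

Our main result now follows.

**Theorem 1.** *Two square-free staged trees on $n$ atoms are statistically equivalent if and only if they are joined by a chain of elementary swaps and resizes of length at most*
$$n\log_2n-2 .$$
*Every tree in the chain is a square-free staged tree representing the same model, and the chain can be chosen so that resizes contribute at most $2n-4$ to its length. If both trees are layered, then length $4n-8$ suffices.*

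*Proof.* Elementary swaps and resizes preserve square-freeness and the model, so trees joined by a chain are equivalent.

Conversely, let $\mathcal T$ and $\mathcal S$ be equivalent. We pass from $\mathcal T$ to $\mathcal T^*$, then to $\mathcal S^*$, and then to $\mathcal S$. The first and last parts use only swaps. By Propositions 1 and 4, the total length is at most $2\varphi(n)+2n-4=n\log n-2$.

If $\mathcal T$ and $\mathcal S$ are layered, we use Proposition 2 in place of Proposition 1. This is possible because $\mathcal T^*$ and $\mathcal S^*$ are the unique sorted trees for their orders. ∎

**Remark 1.** The bound $2n-4$ on resizes is exact. Take the two binary trees on $[n]$ whose inner vertices have the events $\{1,\dots,k\}$, $k\ge2$, and $\{k,\dots,n\}$, $k\le n-1$, respectively. Put every inner vertex in a stage of its own. Both trees are layered and represent the full open simplex, and each has $n-2$ labels which the other lacks. A swap changes no label, and an elementary resize adds or removes one. So $2n-4$ resizes are needed. This count is the Robinson–Foulds distance [10].

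## 4. Analyzing two Equivalence Classes of Large Diameter

Both classes in this section have the sample space $\{0,1\}^d$. A *decision tree* on this space is an event tree in which every inner vertex *reads* a coordinate, that is, divides its event according to the value of that coordinate. Every path reads each coordinate once, and the events of vertices are subcubes.

Let $\operatorname{last}_{\mathcal T}(x)$ be the coordinate read last on the path of the atom $x$. A swap changes this function only if the grandchildren of the swapped vertex are leaves. These four atoms then form a two-dimensional subcube, and the swap exchanges the last two coordinates on their paths. Both lower bounds below count swaps of this kind.

**Lemma 4.** *Suppose that every stage of $\mathcal T$ has two labels and that no label is the support of a stage. Then the equivalence class of $\mathcal T$ consists of the trees with stage system $\Sigma(\mathcal T)$, and no elementary resize applies to any of them.*

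*Proof.* A split needs a stage with at least three labels, and a merge needs a label which is a support. Swaps preserve the stage system. Now apply Theorem 1. ∎

In such a class the more general operators of [6] offer no shortcut. All its trees are binary, so the swap of any one twin is elementary. Contracting subgraphs of any size creates a floret with at least three edges, and so leaves the class.

### 4.1. A Class of Diameter $n\log n$

We arrange the coordinates in a row of groups, called walls. The stages will force a tree to read the walls roughly from the two ends of the row inwards. The last coordinate of a typical atom can then cross the row only in many small steps.

Let $d\ge22$ and $N=\lfloor d/22\rfloor$. For $w\in[N]$, let $s(w)$ be the largest power of two dividing $w$. We have $\sum_{w\le N}\log s(w)\le N$. So we can divide the $d$ coordinates into *walls* $V_1,\dots,V_N$, and each wall into two *halves* $V_w^0$ and $V_w^1$, such that
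$$\#V_w^0,\ \#V_w^1\ \ge\ 10+\log s(w).$$

Let $\sigma_w(x)$ be the sum modulo two of the coordinates of $x$ in wall $w$. Put $\pi_w(x)=\sigma_w(x)$ if $x$ is nonzero on both halves of that wall, and $\pi_w(x)=0$ otherwise. Put $\pi_0=\pi_{N+1}=0$.

Let $I(w)$ be the interval $[w-2s(w),w+2s(w)]$. For $u,w\in[N]$, write $u\lhd w$ if $I(u)\subseteq I(w)\setminus\{w\}$. This implies $s(u)<s(w)$ and $|u-w|\ge3$. Define, modulo two,
$$\ell_w=\pi_{w-1}+\sum_{u\lhd w,\ u<w}\sigma_u,\qquad r_w=\pi_{w+1}+\sum_{u\lhd w,\ u>w}\sigma_u .$$
Thus $\ell_w$ depends only on walls to the left of $w$, and $r_w$ only on walls to its right. For $\varepsilon\in\{0,1\}$ let
$$X_w^\varepsilon=\{x:\ x\text{ vanishes on }V_w^{1-\varepsilon}\text{ and }\ell_w(x)=r_w(x)=1-\varepsilon\}.$$
This event does not depend on the coordinates in $V_w^\varepsilon$.

Call a decision tree *admissible* if, whenever a vertex reads a coordinate in $V_w^\varepsilon$, its event is either contained in $X_w^\varepsilon$ or disjoint from it. Put two vertices in the same stage if they read the same coordinate and the same alternative holds. Their edges are matched by the value read.

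All admissible trees have the same stage system. For each coordinate $z\in V_w^\varepsilon$, it contains the partitions by $x_z$ of $X_w^\varepsilon$, if this is nonempty, and of its complement. Conversely, every tree with this stage system is admissible.

Each support is invariant under permutations of the coordinates within any half. No label has this property, since a label for $z$ fixes $x_z$ and leaves the other coordinates of that half free. So Lemma 4 applies, and the admissible trees form one equivalence class, provided that any exist.

For an atom $x$, put $\rho_x(u)=1$ if $x$ has at least two ones in each half of wall $u$, and $\rho_x(u)=5s(u)$ otherwise. Call the walls $u$ and $v$ *close for $x$* if
$$|u-v|\le\rho_x(u)+\rho_x(v)-1 .$$

**Lemma 5.** *There are admissible trees $\mathcal T$ and $\mathcal S$ such that, for every $x$, the wall containing $\operatorname{last}_{\mathcal T}(x)$ is close to $N$ and the wall containing $\operatorname{last}_{\mathcal S}(x)$ is close to $1$.*

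*Proof.* The tree $\mathcal T$ reads $x$ in rounds $k=1,\dots,N$. After round $k$, the values $\pi_1,\dots,\pi_k$ will be known, and every wall $u$ with $I(u)\cap[N]\subseteq[k]$ will have been read completely.

At the start of round $k$, the value $\varepsilon=\ell_k(x)$ is known, because $u\lhd k$ and $u<k$ imply that $I(u)$ lies to the left of $k$. This value excludes $X_k^\varepsilon$, and we read $V_k^\varepsilon$. If $x$ is nonzero there, then $X_k^{1-\varepsilon}$ is excluded too, and we read the other half. Otherwise wall $k$ is left unfinished. In both cases $\pi_k$ is now known.

To end the round, go through the unfinished walls $u$ with $I(u)\cap[N]\subseteq[k]$ in increasing order of $s(u)$, and read their remaining halves. We check that this is admissible. When the turn of $u$ comes, $\pi_{u+1}$ is known, because $u+1\le k$ or $u=N$. Every wall $u'\lhd u$ is finished, because $I(u')\subseteq I(u)$ and $s(u')<s(u)$. So $r_u$ is known, as are $\ell_u$ and the first half of wall $u$. These decide the event $X_u^\delta$ belonging to the remaining half $V_u^\delta$.

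The last coordinate is read in round $N$. Suppose that it belongs to a wall $u<N$. This wall was unfinished after round $N-1$, so $x$ vanishes on one of its halves and $N\in I(u)$. Thus $N-u\le2s(u)<\rho_x(u)$, and $u$ is close to $N$.

The tree $\mathcal S$ is obtained by exchanging left and right in this construction. ∎

**Lemma 6.** *In any admissible tree, the last two coordinates on the path of $x$ lie in walls which are close for $x$.*

*Proof.* Suppose not. Then these coordinates are, in some order, $i\in V_u$ and $j\in V_v$ with $u+\rho_x(u)\le v-\rho_x(v)$.

We first find a wall $a$ with $u<a\le u+\rho_x(u)$ such that changing coordinate $i$ of $x$ changes $\ell_a$. If $\rho_x(u)=1$, then changing $x_i$ changes $\pi_u$, and we take $a=u+1$. Otherwise put $s=s(u)$, and let $a$ be the one of $u+3s$ and $u+5s$ which is divisible by $4s$. Then $I(a)\supseteq[a-8s,a]$, so $u\lhd a$. As $a-1\ne u$, wall $u$ enters $\ell_a$ only through the term $\sigma_u$, which changes with $x_i$.

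In the same way, there is a wall $b$ with $v-\rho_x(v)\le b<v$ such that changing coordinate $j$ of $x$ changes $r_b$. We have $u<a\le b<v$.

Consider the first vertex on the path of $x$ which reads a coordinate in one of the walls $a,\dots,b$, say in $V_w^\varepsilon$. Its event is a subcube $K\ni x$ in which $i$, $j$ and all coordinates of the walls $a,\dots,b$ are free.

The function $\ell_w$ is not constant on $K$. For $w=a$ this follows from the choice of $a$. For $w>a$ it follows because wall $w-1$ is free and enters $\ell_w$ only through $\pi_{w-1}$, which takes both values. Likewise $r_w$ is not constant on $K$.

Now $\ell_w$, $r_w$ and the contents of wall $w$ involve three disjoint sets of coordinates. They can therefore be prescribed independently within $K$. So $K$ meets both $X_w^\varepsilon$ and its complement, contradicting admissibility. ∎

**Theorem 2.** *For every sufficiently large $n$, there are two statistically equivalent square-free staged trees on $n$ atoms such that every chain between them contains at least $\frac1{400}\,n\log_2n$ swaps.*

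*Proof.* First let $n=2^d$, and take a chain of $M$ swaps between the trees of Lemma 5. Let $k(x)$ be the number of these swaps which change the last coordinate of $x$. Then $\sum_xk(x)\le4M$.

Fix $x$. List the walls of its successive last coordinates, with $N$ added in front and $1$ at the end. By Lemmas 5 and 6, this is a walk of $k(x)+2$ steps, each between walls which are close for $x$. Erase the loops of the walk, so that every wall is an endpoint of at most two steps. Adding up the lengths of the remaining steps gives
$$N-1\ \le\ k(x)+2+2\sum_{u=1}^N(\rho_x(u)-1). \tag{4.1}$$

Now let $x$ be uniformly distributed. A half with $m$ coordinates contains fewer than two ones with probability $(m+1)2^{-m}$, which decreases with $m$. At most $N2^{-t}$ walls have $s(u)=2^t$. Hence
$$\mathbb E\sum_{u=1}^N(\rho_x(u)-1)\ \le\ \sum_{t\ge0}N2^{-t}\cdot5\cdot2^t\cdot2(t+11)2^{-t-10}=\frac{15}{64}N<\frac N4 .$$
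By (4.1), $\mathbb E\,k(x)\ge N/2-3$, and so
$$M\ \ge\ 2^d\,\frac{\lfloor d/22\rfloor-6}{8}. \tag{4.2}$$

If $n$ is not a power of two, put $d=\lfloor\log n\rfloor$. In both trees, replace one fixed atom by a floret with $n-2^d+1$ leaves in a new stage. Every tree reached by a chain is then an admissible tree with a tree of one-vertex stages attached at that atom. Indeed, a swap needs at least two vertices in its lower stage, so it acts on the admissible part. A split can act only on the attached part. So can a merge, since each label and each support of the admissible part contains at least two points of the cube, and none of these labels is such a support.

Thus (4.2) still bounds the number of swaps. As $2^d>n/2$, its right-hand side is at least $(1/352-o(1))\,n\log n$. ∎

### 4.2. The Independence Model

The model of $d$ independent binary variables has one stage for each coordinate, with support $\{0,1\}^d$. By Lemma 4, its equivalence class consists of all decision trees. Even this class has superlinear diameter.

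**Theorem 3.** *Let $d\ge2$ and $n=2^d$. The diameter of the equivalence class of $d$ independent binary variables lies between $\frac14n\lfloor\log_2d\rfloor$ and $2n\ln d$.*

*Proof.* For the upper bound, choose a uniformly random order of the coordinates. Let $\mathcal R$ be the tree which reads them in that order on every path. Transform $\mathcal R$ into a given tree $\mathcal T$ by lifting from the root downwards, as in Proposition 1.

When a vertex with $k$ unread coordinates is reached, its current subtree still reads these in the chosen order. The coordinate required by $\mathcal T$ has a uniformly distributed rank $j\in[k]$, and lifting it costs at most $2^{j-1}-1$ swaps. The expected cost is zero for $k=1$ and at most $2^k/k$ otherwise. There are $2^{d-k}$ such vertices, so the expected distance from $\mathcal R$ to $\mathcal T$ is at most $n\sum_{k=2}^d1/k\le n\ln d$. The triangle inequality gives the upper bound.

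For the lower bound, put $L=\lfloor\log d\rfloor$. Divide $[d]$ into two nonempty parts, divide each part again, and continue for $L$ rounds, keeping all parts nonempty. Let $\mathcal V$ be the family of sets which get divided. Each coordinate belongs to exactly $L$ of them. For $V\in\mathcal V$, let $e(V,i)$ be $+1$ for $i$ in one part of $V$ and $-1$ for $i$ in the other. Define
$$\chi_V(x)=\prod_{j\notin V}(-1)^{x_j},\qquad \psi_i(x)=\sum_{V\in\mathcal V,\ V\ni i}e(V,i)\chi_V(x),\qquad \Psi(\mathcal T)=\sum_x\psi_{\operatorname{last}_{\mathcal T}(x)}(x).$$

A swap either leaves $\Psi$ unchanged or changes it by the sum of $\psi_i-\psi_j$ over a subcube with two free coordinates $i$ and $j$. If $V$ contains exactly one of $i$ and $j$, then $\chi_V$ sums to zero over this subcube. If $V$ contains both, then its two terms cancel unless $i$ and $j$ lie in different parts of $V$. This happens for at most one $V$. So a swap changes $\Psi$ by at most $8$.

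Construct a tree $\mathcal T^+$ as follows. Whenever the set of unread coordinates is some $V\in\mathcal V$, the value $\chi_V(x)$ is known. Read the part of $V$ on which $e(V,\cdot)\ne\chi_V(x)$. After $L$ rounds, read the remaining coordinates in any order. The last coordinate $i$ satisfies $e(V,i)=\chi_V(x)$ for all $V\in\mathcal V$ containing $i$, so $\Psi(\mathcal T^+)=nL$.

Reading the other part in each round gives a tree $\mathcal T^-$ with $\Psi(\mathcal T^-)=-nL$. These two trees are at least $2nL/8$ swaps apart. ∎

## 5. Discussion

Theorems 1 and 2 show that the largest diameter of an equivalence class of square-free staged trees on $n$ atoms has order $n\log n$. The logarithmic factor is due entirely to swaps, since the change of parametrization has linear cost. It also requires trees in which the order of stages depends on the context. For pairs of layered trees, the worst-case distance lies between $2n-4$ and $4n-8$.

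The upper bound is constructive. Proposition 3 finds the sweeps by comparing labels and supports, and all swaps in the chain arise from lifts. Because the chain stays inside the class, a function of square-free staged trees is invariant under statistical equivalence exactly when it is invariant under elementary swaps and merges. This applies to scores such as that of [8], and to causal conclusions read from a learned tree [9].

Several questions remain. The constants $1$ and $1/400$ in Theorems 1 and 2 are far apart, and we have not tried to optimize the second. We do not know the complexity of computing the exact distance between two given trees. Finally, our arguments identify labels with events, which relies on square-freeness. They do not cover trees in which a stage recurs along a path.

## References

[1] Battigalli, P., Leonetti, P. and Maccheroni, F. (2020). Behavioral equivalence of extensive game structures. *Games Econom. Behav.* **121**, 533–547.

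[2] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

[3] Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* **27**, 135–154.

[4] Duarte, E. and Solus, L. (2021). Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271.

[5] Görgen, C., Bigatti, A., Riccomagno, E. and Smith, J. Q. (2018). Discovery of statistical equivalence classes using computer algebra. *Internat. J. Approx. Reason.* **95**, 167–184.

[6] Görgen, C. and Smith, J. Q. (2018). Equivalence classes of staged trees. *Bernoulli* **24**, 2676–2692. arXiv:1512.00209.

[7] Görgen, C., Maraj, A. and Nicklasson, L. (2022). Staged tree models with toric structure. *J. Symbolic Comput.* **113**, 242–268.

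[8] Hughes, C., Strong, P. and Shenvi, A. (2022). Score equivalence for staged trees. arXiv:2206.15322.

[9] Leonelli, M. and Varando, G. (2021). Context-specific causal discovery for categorical data using staged trees. arXiv:2106.04416.

[10] Robinson, D. F. and Foulds, L. R. (1981). Comparison of phylogenetic trees. *Math. Biosci.* **53**, 131–147.

[11] Smith, J. Q. and Anderson, P. E. (2008). Conditional independence and chain event graphs. *Artificial Intelligence* **172**, 42–68.

[12] Thompson, F. B. (1952). Equivalence of games in extensive form. RAND Research Memorandum RM-759.

[13] Utgoff, P. E., Berkman, N. C. and Clouse, J. A. (1997). Decision tree induction based on efficient tree restructuring. *Machine Learning* **29**, 5–44.
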